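# Conditional Lower Bounds on the Arithmetic of Feasible Methods for Concave Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the arithmetic operations needed to maximize a twice differentiable concave function of $n$ variables subject to known linear equations. The function and its gradient are supplied by an oracle at feasible points only. The gradient has length at most 1, and the unit ball contains an optimal solution. We assume that online matrix–vector multiplication over the integers has no truly subquadratic algorithm on a real-arithmetic machine.

Under this hypothesis, for no $c>0$ can a randomized method attain the optimal value within $\varepsilon$ in $O(n^{9/4-c}\log(1/\varepsilon))$ operations, when $\exp(-n^{3/4})\le\varepsilon\le n^{-3/8}$. Nor can it come within $\varepsilon=n^{-1/4}$ of an optimal solution in $O(n^{5/2-c})$ operations, even if the optimal solutions contain a ball of radius $\varepsilon$. The exponent $5/2$ is exact. Both bounds allow free polynomial preprocessing of the constraints. With such preprocessing, the second problem takes only $O(n^2\log n)$ operations when the objective consists of polynomially many linear pieces.

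## Introduction

Hansen [7] proposed a fixed point algorithm for concave programming because no efficient general method was then available. His algorithm consults the objective only at feasible points, and each of its iterations requires a pivot on an $n\times n$ array. Efficient methods have since been found, and the necessary number of gradient evaluations is well understood [14]. Much less is known about the necessary amount of arithmetic.

Counting evaluations cannot give a lower bound above $n^2\log(1/\varepsilon)$, since $O(n\log(1/\varepsilon))$ gradients suffice and each has $n$ entries. In this paper we prove bounds that are larger by a power of $n$. They apply to every randomized method that, like Hansen's, evaluates the objective only at feasible points. They are conditional on the hardness of online matrix–vector multiplication. One consequence of that hypothesis is that concave programming by such methods is polynomially more expensive than linear programming.

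The proof has two parts. We first construct a concave function that discloses its next direction of ascent only when the algorithm has moved accurately along the previous one. We then show how many copies of a fast algorithm, run side by side, can be made to multiply an arbitrary matrix by a vector.

## The Concept of an Online Product

All algorithms run on a random access machine with addresses of logarithmic length. At unit cost it adds, subtracts, multiplies, divides and compares real numbers, takes square roots, and draws standard normal variables. It has no integer-part operation. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition.** An *online product algorithm* receives an $m\times m$ matrix $B$ of zeros and ones and preprocesses it in polynomial time. It then receives $m$ vectors $u\in\{0,1\}^m$ and must return the integer vector $Bu$ before seeing the next one. All answers must be correct with probability at least $2/3$.

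**Hypothesis (H).** For no $c>0$ is there an online product algorithm using $O(m^{2-c})$ operations per vector.

This is the integer form, on our machine, of the conjecture of Henzinger, Krinninger, Nanongkai and Saranurak [8]. Their conjecture concerns Boolean products, which can be read off from integer products.

We shall use the fact that sufficiently many simultaneous products with one matrix are cheap.

**Theorem 1** (Lotti and Romani [12]). *For every $\gamma>0$ there is a positive integer $b$ such that a $d\times d$ matrix and a $d\times d^b$ matrix can be multiplied in $O(d^{b+1+\gamma})$ operations.*

We also need four probabilistic facts. The first three are standard [1, 17].

* **(F1)** If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $|w|\le1$, then $\Pr(|v\cdot w|\ge s)\le2e^{-ks^2/2}$.
* **(F2)** If $Z$ is $N\times d$, with $N\ge d$ and independent centered normal entries of variance $1/N$, then $\Pr(\|Z\|>3)\le e^{-N/2}$.
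* **(F3)** Let $G$ have $k$ columns of independent standard normal entries. For fixed vectors $u,w$ and $0<s<1$, the inequality $|u^\top GG^\top w/k-u\cdot w|\le s|u||w|$ fails with probability at most $4e^{-ks^2/8}$.
* **(F4)** Let $\mathsf P$ be the joint law of a standard normal vector and of other variables independent of it. Obtain $\mathsf P'$ by adding to the normal vector a function of the other variables of length at most 1. Then $\mathsf P'(E)^2\le e\,\mathsf P(E)$ and $\mathsf P(E)^2\le e\,\mathsf P'(E)$ for every event $E$.

Fact (F4) follows from the Cauchy–Schwarz inequality, since each likelihood ratio has second moment at most $e$.

## The Cost of a Concave Programming Problem

Let $N\ge d$ and $n=N+d$, and write $z=(x,y)\in\mathbb R^d\times\mathbb R^N$. We study the problem

$$\max g(z)\quad\text{subject to}\quad y=Mx,$$

where $\|M\|\le3$. Let $L$ be the subspace $y=Mx$. The function $g$ is concave and twice continuously differentiable, with $|\nabla g|\le1$. Some optimal solution lies in the unit ball.

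Given an accuracy $\varepsilon$, we call $z$ *feasible* if $|y-Mx|\le\varepsilon/n^2$. A *feasible method* receives $M$ and may preprocess it for polynomial time without charge. After that it may ask for $g(z)$ and $\nabla g(z)$ at feasible points, at a charge of $n$ operations each. It must return a feasible point, which must be correct with probability at least $2/3$. Its *cost* is the worst-case number of operations after preprocessing.

There are two natural meanings of a correct answer.

* In the **value problem** we require $g(z)\ge\max_Lg-\varepsilon$.
* In the **solution problem** we require $z$ to be within distance $\varepsilon$ of an optimal solution. Here the optimal solutions are assumed to contain a ball of $L$ of radius $\varepsilon$ that lies in the unit ball.

The latter assumption is the usual normalization for cutting plane methods. Put

$$K_1=\min\{\varepsilon^{-2},\ d^{1/2}\log(1/\varepsilon),\ d\},\qquad K_2=\min\{\varepsilon^{-2/3},\ d^{1/4}\log(1/\varepsilon),\ d\}.$$

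**Theorem 2.** *Let $N$ and $\varepsilon$ be functions of $d$ computable in time polynomial in $d$. Assume that $d\le N\le d^C$ for a constant $C$ and that $0<\varepsilon\le10^{-4}$. Suppose that for some $c>0$ a feasible method solves either*

1. *the solution problem at cost $O(Nd^{1-c}K_1)$, or*
2. *the value problem at cost $O(Nd^{1-c}K_2)$.*

*Then (H) is false.*

Under (H), a method must therefore do essentially the work of $K_1$ or $K_2$ separate multiplications by $M$. The next theorem shows that the first bound is sharp for $\varepsilon\ge d^{-1/4}$. It also shows that much of this work can be avoided when the objective has few linear pieces.

**Theorem 3.**

1. *The solution problem can be solved at cost $O(Nd\,\varepsilon^{-2})$.*
2. *Suppose instead that $g$ is the minimum of at most $J$ unknown affine functions, and that an evaluation returns its value and the gradient of an active one. If $J\le2^n$ is given and $1/n\le\varepsilon\le1/2$, the solution problem can be solved at cost $O(n\varepsilon^{-4}\log(J/\varepsilon))$.*

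The earlier work may be summarized as follows. Building on [16] and [10], Jiang, Lee, Song and Wong [9] gave a cutting plane method with $O(d\log(d/\varepsilon))$ oracle calls and $O(d^2)$ operations per call. A recent deterministic method is given in [18]. Such methods solve both of our problems at cost $O(Nd^2\log(d/\varepsilon))$.

Conjecture 1.7 of [9] asserts that cubic time is necessary with a general separation oracle. The evidence offered there is the hardness, under the conjecture of [8], of the matrix updates that known methods perform. Theorem 2 concerns the optimization problem itself, with the more informative oracle of one fixed concave function. We know of no earlier superquadratic bound for this oracle at polynomial accuracy.

Our function uses two ideas from lower bounds for parallel optimization. One is Nemirovski's chain of hidden directions [13]. The other is the wall function of Bubeck, Jiang, Lee, Li and Sidford [4], which looks radial at typical points but is small at the optimum. Those constructions force an algorithm to use many rounds. We need to force an accurate move in each round, and then to convert such moves into matrix products. Masking an input by a random one, as we shall do, is familiar from self-correcting programs [2].

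## A Concave Function with Gates

We construct a convex function $f$ on $\mathbb R^d$ and change its sign at the end. Throughout, $d$ is sufficiently large, $\ell=\lceil\log_2d\rceil$ and $\beta=\ell/\sqrt d$. Choose an integer $T$ and numbers $\eta,\zeta\in(0,1/2]$ with

$$1\le T\le\beta^{-2},\qquad\eta\zeta\ge32\beta.\tag{1}$$

Put

$$\xi_t=(1-\zeta)^t,\qquad\theta=\frac{\eta\xi_T}{16},\qquad\rho=\frac{\eta\xi_T}{104},\qquad\Delta=\frac{(1-\eta)^T\xi_T}{8},\qquad\kappa=\frac{(1-\eta)^T\theta}{T}.$$

Note that $\kappa\le\Delta$. Let $v_1,\dots,v_T$ be orthonormal, and for $x\in\mathbb R^d$ write

$$a_t=v_t\cdot x,\qquad r_t=\Big(\theta^2+|x|^2-\sum_{s\le t}a_s^2\Big)^{1/2}.$$

Thus $r_t\ge\theta$ is a smoothed distance from the span of $v_1,\dots,v_t$, and $r_{t-1}^2=a_t^2+r_t^2$.

**Definition.** The point $x$ *passes gate $t$* if $a_t>2r_t$.

Let $h$ be the even $C^2$ function with the following properties. It equals $\sqrt{1+s^2}$ for $|s|\le\beta$. Its second derivative falls linearly to zero on $[\beta,2\beta]$ and vanishes beyond. Then $0\le h''\le1$ and $|h'|\le2\beta$, and

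$$h(s)-sh'(s)=1-\int_0^suh''(u)\,du\in[0,1].$$

Consequently $\psi(a,r)=r\,h(a/r)$ is convex and $C^2$ for $r>0$, with $|\partial_a\psi|\le2\beta$ and $0\le\partial_r\psi\le1$. Moreover,

$$r\le\psi(a,r)\le r+2\beta|a|,\qquad\psi(a,r)=\sqrt{a^2+r^2}\ \text{ if }|a|\le\beta r.\tag{2}$$

Define

$$W_T=r_T,\qquad W_{t-1}=\psi(a_t,W_t),\qquad\varphi_t=\frac4\eta W_t-a_t,\qquad f_t=(1-\eta)^t\varphi_t.\tag{3}$$

These functions are convex and $C^2$. The gradient of $W_t$ is a combination of $v_{t+1},\dots,v_T$, with coefficients of size at most $2\beta$, plus an orthogonal vector of length at most 1. By (1) its length is less than 3. Hence $|\nabla\varphi_t|\le13/\eta$.

We combine the $f_t$ by a smooth maximum. Let $\chi(s)=|s|$ for $|s|\ge1$ and $\chi(s)=(3+6s^2-s^4)/8$ otherwise. Put

$$\sigma(a,b)=\tfrac12\big(a+b+\kappa\chi((a-b)/\kappa)\big).$$

This function is convex and $C^2$, and its partial derivatives are non-negative with sum 1. It lies between $\max(a,b)$ and $\max(a,b)+\kappa$, and equals $\max(a,b)$ when $|a-b|\ge\kappa$. Set

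$$F_{T+1}=-\Delta,\qquad F_t=\sigma(f_t,F_{t+1}),\qquad f=F_1.\tag{4}$$

Then $f$ is convex and $C^2$, with $|\nabla f|\le13/\eta$ and $f\ge\max(f_1,\dots,f_T,-\Delta)$.

Let $f^{(t)}$ be the function obtained by starting the recursions (3) and (4) at index $t$, with $W_t=r_t$ and $F_t=f_t$. It involves only $v_1,\dots,v_t$. Finally, define the open set

$$U_t=\{x:\ a_t<\tfrac52r_t,\ \ |a_s|<\tfrac12\beta r_t\text{ for all }s>t\}.$$

**Lemma 1.**

1. *The minimum of $f$ is $-\Delta$. It is attained throughout the ball of radius $\rho$ about $x^*=\sum_t\xi_tv_t$.*
2. *On $U_t$ we have $f=f^{(t)}>0$. Every point of $U_t$ is at distance more than $\rho$ from every minimizer.*

*Proof.* We have $r_T(x^*)=\theta$, so (2) gives $W_t(x^*)\le\theta+2\beta\xi_t/\zeta$. By (1),

$$\varphi_t(x^*)\le\xi_T/4+\xi_t/4-\xi_t\le-\xi_T/2.$$

Over a distance $\rho$ the function $\varphi_t$ changes by at most $\xi_T/8$. On the stated ball we therefore have $f_t\le-3\Delta$ for every $t$. Since $\kappa\le\Delta$, every $F_t$ equals $-\Delta$ there. This proves the first part.

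Let $x\in U_t$. By (1), $\sum_{s>t}a_s^2\le r_t^2/4$. Hence $r_s\ge r_t/2$ and $|a_s|\le\beta r_s$ for $s>t$. Descending induction and (2) give $W_s=r_s$ for all $s\ge t$. It follows that

$$f_t>(1-\eta)^t\Big(\frac4\eta-\frac52\Big)r_t,$$

whereas for $s>t$

$$f_s\le(1-\eta)^{t+1}\Big(\frac4\eta+\frac\beta2\Big)r_t\le(1-\eta)^t\Big(\frac4\eta-\frac72\Big)r_t.$$

The last expression is positive, so it also bounds $-\Delta$. Thus $f_t$ exceeds $f_{t+1},\dots,f_T$ and $-\Delta$ by at least $(1-\eta)^T\theta=T\kappa$. The $T-t$ smooth maxima in $F_{t+1}$ add at most $(T-1)\kappa$. Therefore $F_t=f_t$, and $f=f^{(t)}$.

Finally, $\varphi_t(x)>2\theta/\eta=\xi_T/8$, which gives $f(x)>0$. At a minimizer $\varphi_t<0$, so the distance to it exceeds $\rho$. ∎

Put $R=8/\sqrt\zeta$ and

$$g(x,y)=-\frac{\eta}{13R}f(Rx),\qquad\varepsilon_1=\frac\rho R=\frac{\eta\sqrt\zeta\,(1-\zeta)^T}{832},\qquad\varepsilon_2=(1-\eta)^T\varepsilon_1.$$

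Then $|\nabla g|\le1$ and $\max g=\varepsilon_2$. We have $|x^*|\le\zeta^{-1/2}$, and $|z|\le4|x|$ on $L$ whenever $\|M\|\le3$. By Lemma 1, the optimal solutions contain a ball of $L$ of radius $\varepsilon_1$ that lies in the unit ball.

Thus $g$ is an instance of the solution problem if $\varepsilon\le\varepsilon_1$, and we use it for the value problem if $\varepsilon\le\varepsilon_2$. In both cases Lemma 1 shows that

$$\text{no point with }Rx\in U_1\cup\dots\cup U_T\text{ is a correct answer.}\tag{5}$$

It remains to choose the parameters. For a given $T\le\beta^{-2}$ we use the following values, which satisfy (1). The last column follows from $1-s\ge e^{-2s}$ on $[0,1/2]$, with an absolute constant $c_0>0$.

| Problem | $\eta$ | $\zeta$ | Accuracy covered |
|---|---|---|---|
| solution | $1/2$ | $\max\{1/(2T),64\beta\}$ | $\varepsilon_1\ge c_0T^{-1/2}e^{-128\beta T}$ |
| value | $\zeta$ | $\max\{1/(2T),6\sqrt\beta\}$ | $\varepsilon_2\ge c_0T^{-3/2}e^{-24\sqrt\beta\,T}$ |

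Let $K$ be $K_1$ or $K_2$, as appropriate. Suppose first that $T=\lfloor K/\ell^3\rfloor$ is positive. It is at most $\beta^{-2}$. In either row, the power of $T$ is at least $\ell\max\{\varepsilon,d^{-3/2}\}$, and the exponential is at least $\varepsilon^{128/\ell^2}$.

If $\varepsilon\ge d^{-3}$, the exponential is at least $1/2$, so the bound is at least $c_0\ell\varepsilon/2$. If $\varepsilon<d^{-3}$, the bound is at least $c_0\ell\sqrt\varepsilon\sqrt\varepsilon$. In both cases the accuracy $\varepsilon$ is covered.

The value $T=1$ always covers it, since then $\varepsilon_1\ge\varepsilon_2>10^{-4}$. We take the largest $T\le\beta^{-2}$ that covers $\varepsilon$, and obtain

$$T\ge K/(2\ell^3).\tag{6}$$

## An Algorithm for Online Products

We now prove Theorem 2. Let $\mathcal A$ be a feasible method for one of the two problems, with cost $\tau=O(Nd^{1-c}K)$. We may assume that $c\le1$. We regard its final answer as one more query. For a query $(x,y)$, the quantities $a_t,r_t$ and the gates refer to the point $Rx$.

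**The staged run.** After preprocessing, start $\mathcal A$ in stage 1. When it makes a query in stage $t$, we distinguish three cases.

*Case 1.* The query does not pass gate $t$. We answer it using $f^{(t)}$ in place of $f$.

*Case 2.* The query passes gate $t$, and $t<T$. Stage $t+1$ begins, and we answer using $f^{(t+1)}$.

*Case 3.* The query passes gate $t$, and $t=T$. The run ends.

We also end the run if $\mathcal A$ exceeds its time bounds. Up to and including the query that ends stage $t$, the run involves only $v_1,\dots,v_t$.

**Lemma 2.** *Let $M$ be distributed as in (F2), let $v_1,\dots,v_T$ be a uniformly random orthonormal system, and let $t$ be uniform on $\{1,\dots,T\}$, all independently.*

1. *The staged run makes an infeasible query with probability $e^{-\Omega(\ell^2)}$.*
2. *With probability at least $1/2$, it reaches stage $t$ and then passes gate $t$ within $\tau'=6\tau/T$ operations.*

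*Proof.* Let $E$ be the event that $\|M\|>3$, or that some query made in a stage $s$ has $|a_j|\ge\beta r_s/4$ for some $j>s$.

Condition on $M$, on the random choices of $\mathcal A$, and on $v_1,\dots,v_s$. This determines the queries of stage $s$. Each later $v_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. By (F1), the inequality holds for a given query and a given $j$ with probability at most $2e^{-\ell^2/64}$. There are polynomially many choices of stage, query and $j$. Together with (F2), this gives $\Pr(E)=e^{-\Omega(\ell^2)}$.

Suppose that $E$ does not occur. A query of stage $s$ that falls under Case 1 has $Rx\in U_s$. A query that falls under Case 2 has $r_{s+1}\ge r_s/2$, and therefore $Rx\in U_{s+1}$. These sets are open, so by Lemma 1 all values and gradients returned are those of $g$. Until it ends, the staged run thus coincides with the true run on a legitimate instance. In particular, its queries are feasible.

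By (5), if the true run is correct and $E$ does not occur, all $T$ gates are passed. This has probability at least $3/5$. At most $T/6$ stages can take more than $\tau'$ operations. The second assertion follows, since $(3/5)(5/6)=1/2$. ∎

**The preparation.** Take $b$ from Theorem 1 with $\gamma=c/2$. Put

$$p=d^b,\qquad k=d-T\ge d/2,\qquad\lambda=1/(N\sqrt d).$$

We first compute online products for a $pN\times k$ matrix $B$ of zeros and ones. Divide it into blocks $B_1,\dots,B_p$ of size $N\times k$.

A *trial* is prepared as follows.

1. Draw $t$ uniformly from $\{1,\dots,T\}$, and draw a matrix $Z$ as in (F2).
2. Draw a uniformly random orthogonal $d\times d$ matrix. Let $v_1,\dots,v_{t-1}$ be its first columns, and let $Q$ consist of its last $k$ columns.
3. For each $i$, begin a staged run of a copy of $\mathcal A$ on the matrix
$$M_i=Z+\lambda B_iQ^\top.$$
4. Suspend each copy as it enters stage $t$, before any answer involving $v_t$ is given. Discard copies that do not get this far.

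This takes polynomial time. We prepare polynomially many independent trials in advance and use each only once.

**The use of a trial.** Let unit vectors $e_1,\dots,e_p\in\mathbb R^k$ be given, independent of the trial. Resume copy $i$ with $v_t=Qe_i$, for at most $\tau'$ operations. We say that it *succeeds* if it passes gate $t$.

For each $i$, the vectors $v_1,\dots,v_{t-1},Qe_i$ form a uniformly random orthonormal system. With $Z$ in place of $M_i$, Lemma 2 would therefore apply directly. The Frobenius norm of $\sqrt N(M_i-Z)$ is at most $\lambda\sqrt N\sqrt{Nk}\le1$. By (F4), copy $i$ succeeds with probability at least $1/(4e)>1/11$. It makes an infeasible query with probability $e^{-\Omega(\ell^2)}$.

Suppose that copy $i$ succeeds with a feasible query $(x,y)$. Put

$$w_i=\frac{R}{a_t}Q^\top x,\qquad q_i=\frac{R}{\lambda a_t}(y-Zx).$$

We may write $Rx=\sum_{s\le t}a_sv_s+x'$, where $|x'|\le r_t<a_t/2$. Since $Q^\top v_s=0$ for $s<t$ and $Q^\top v_t=e_i$,

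$$|w_i-e_i|\le1/2.\tag{7}$$

Also $q_i-B_iw_i=R(y-M_ix)/(\lambda a_t)$, and $a_t>2\theta=13R\varepsilon_1\ge13R\varepsilon$. Hence

$$|q_i-B_iw_i|\le\frac{N\sqrt d}{13n^2}.\tag{8}$$

A successful copy thus supplies a very accurate product of $B_i$ with a rough approximation of $e_i$.

**The cost of a trial.** Given $a_1,\dots,a_t$ and $|x|^2$, the recursions yield $f^{(t)}$ and its derivatives with respect to these numbers in $O(t)$ operations. The gradient is then a linear combination of $v_1,\dots,v_t$ and $x$ with known coefficients.

We advance all copies in rounds, each copy as far as its next query. There are $O(1+\tau'/n)$ rounds, because a query is charged $n$ operations. The vectors $v_1,\dots,v_{t-1}$ are common to all copies. In one round, the inner products with them and the linear combinations of them therefore require two products of the shape in Theorem 1. The remaining work of answering is $O(n)$ per copy.

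The matrices $Q$ and $Z$ are also common to all copies. Forming all the vectors $Qe_i$, $Q^\top x$ and $Zx$ requires $O(N/d)$ further products of that shape. Using (6), the total cost of a trial is

$$O\big(p\,d^{c/2}(\tau'+N)\big)=O\big(pNd^{1-c/2}\ell^3\big).\tag{9}$$

**The exact product.** When $u\in\{0,1\}^k$ arrives, set $u_i=u$ and $s_i=0$ for every $i$. Use $\ell^2$ trials in succession, taking $e_i=u_i/|u_i|$ each time. If $u_i=0$, any unit vector will do. Whenever copy $i$ succeeds, make the simultaneous replacements

$$s_i\leftarrow s_i+|u_i|q_i,\qquad u_i\leftarrow u_i-|u_i|w_i.$$

Outside an event of probability $e^{-\Omega(\ell^2)}$, all queries are feasible. By (7), each success at least halves $|u_i|$. The factors $|u_i|$ used in the replacements therefore sum to at most $2\sqrt d$. By (8), at all times

$$|s_i+B_iu_i-B_iu|\le\frac{2Nd}{13n^2}\le\frac1{26}.$$

Given the earlier trials, copy $i$ succeeds with probability at least $1/11$. By Azuma's inequality it has at least $\ell^2/22$ successes, except with probability $e^{-\Omega(\ell^2)}$. Then

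$$|B_iu_i|\le d\sqrt N\,2^{-\ell^2/22}\le1/4.$$

Rounding the entries of $s_i$, by bisection, gives $B_iu$ exactly. By (9), the product $Bu$ has cost $O(pNd^{1-c/2}\ell^5)$.

Finally, let an $m\times m$ matrix be given. Choose $d=\lfloor m^{1/(b+C)}\rfloor$, so that $pN\le m$. After padding with zeros, divide the matrix into $O(m^2/(pNd))$ pieces of size $pN\times k$, and treat each as above. The preprocessing for $m$ vectors takes polynomial time, and the probability of any error tends to zero. Each vector costs

$$O(m^2d^{-c/2}\ell^5)=O(m^{2-c'})$$

for some $c'>0$. This contradicts (H) and proves Theorem 2. ∎

## A Comparison of Linear and Curved Objectives

We first prove Theorem 3. Let $P$ be the orthogonal projection on $L$, and let $z^*$ be the center of the ball of optimal solutions. Suppose that $z\in L$ is not optimal, and let $\gamma$ be the gradient returned there. Then $P\gamma\ne0$. Concavity, applied to the optimal point $z^*-\varepsilon P\gamma/|P\gamma|$, gives

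$$\gamma\cdot(z^*-z)\ge\varepsilon|P\gamma|.\tag{10}$$

The first part is the classical argument for gradient projection with a constant step [15]. Start at zero and move by $\varepsilon P\gamma/|P\gamma|$, stopping if $P\gamma=0$. By (10), $|z-z^*|^2$ falls by at least $\varepsilon^2$ at each non-optimal point. The best of the first $\lfloor\varepsilon^{-2}\rfloor+1$ points is therefore optimal. With an orthonormal basis of $L$ prepared in advance, each step costs $O(Nd)$.

For the second part we replace the projections by random sketches, in the manner of [11]. Let $k$ be a sufficiently large multiple of $\varepsilon^{-2}\log(J/\varepsilon)$. For each of $\lfloor16\varepsilon^{-2}\rfloor+1$ steps, prepare a matrix $Y=PG$, with $G$ an independent $n\times k$ standard normal matrix. Start with $s=0\in\mathbb R^n$. At each step, query $z=YY^\top s/k\in L$, receive $\gamma$, and set

$$s\leftarrow s+\frac{\varepsilon\sqrt k}{4|Y^\top\gamma|}\gamma.$$

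Stop if the denominator vanishes. Return the best point queried. Each step costs $O(nk)$, which gives the stated total.

For the analysis put $w=Ps$, a vector that is never computed. At each step $s$ is independent of the current $Y$. Apply (F3) to all $J$ possible gradients $\gamma$. With probability at least $2/3$, at every step and for every such $\gamma$,

$$|\gamma\cdot(z-w)|\le\tfrac\varepsilon4|P\gamma||w|,\qquad\tfrac12|P\gamma|\le|Y^\top\gamma|/\sqrt k\le2|P\gamma|.$$

Initially $|w-z^*|\le1$. As long as this holds we have $|w|\le2$. At a non-optimal query, (10) then gives $\gamma\cdot(z^*-w)\ge\varepsilon|P\gamma|/2$. The vector $w$ moves along $P\gamma$ by a length between $\varepsilon/8$ and $\varepsilon/2$, so $|w-z^*|^2$ falls by at least $\varepsilon^2/16$. Some query must therefore be optimal. ∎

The table illustrates the results for two shapes of $M$. Factors $n^{o(1)}$ are omitted, and the lower bounds assume (H).

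| Problem | $N=d$ | $N=d^2$ |
|---|---|---|
| Known linear objective, with bounds on the variables, to polynomial accuracy [3, 5] | at most $n^{2.38}$ | at most $Nd$ |
| Solution problem, $\varepsilon=d^{-1/4}$, polynomially many linear pieces | at most $n^2$ | at most $Nd$ |
| Solution problem, $\varepsilon=d^{-1/4}$, twice differentiable objective | exactly $n^{5/2}$ | exactly $Nd^{3/2}$ |
| Value problem, $\varepsilon=d^{-3/8}$, twice differentiable objective | at least $n^{9/4}$ | at least $Nd^{5/4}$ |

The solution problem is separated from linear programming in both shapes. The value problem is separated from it in the second shape.

*Some observations on the constraints.* Hansen assumes a bounded feasible region with an interior point. We may replace $L$ by the polytope on which $|z_j|\le1$ and $|(y-Mx)_i|\le\varepsilon/n^3$ for all $i$ and $j$. It has both properties, and all its points are feasible in our sense. Our function $g$ attains its global maximum there, so the proof of Theorem 2 applies unchanged.

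At an infeasible point, Hansen's algorithm uses the first violated constraint. Theorem 2 remains true if the method may also ask, at a charge of $n$, for the first equation of $y=Mx$ that fails. It could compute this answer itself by Freivalds' device [6]. It multiplies the equations by independent normal variables and stores their partial sums. Almost surely the $j$th partial sum fails exactly when one of the first $j$ equations fails. Bisection then finds the first failure in $O(n\log n)$ operations. The expense therefore lies in producing useful feasible points, since testing them is cheap.

*Some observations on what is not proved.* The reduction depends on the restriction to feasible evaluations. It gives no bound for unconstrained problems, or for methods that may evaluate the objective everywhere. It does not settle the cubic conjecture of [9]. Finally, we have not shown that the bound for the value problem is sharp, nor that the bound for the solution problem is sharp when $\varepsilon<d^{-1/4}$.
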